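# The False Discovery Rate of Total Variation Denoising with an Adaptive Universal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sardy and Monajemi tune total variation (TV) denoising by counting the constant pieces of a first fit, and refitting with the universal threshold of a lattice the size of an average piece. We ask whether this limits the proportion of false peaks and troughs in the fit. We work on cubic lattices, with Gaussian white noise of known variance and universal thresholds of a small level $\alpha$. If pieces are counted, the false discovery rate (FDR) can be arbitrarily close to one. If the reported extrema are counted instead, and a refit is kept only when its own count justifies its threshold, the FDR is controlled for every signal and lattice size. Its worst case is of order $1/\log(1/\alpha)$ in dimension one, is $\exp\{-\Theta(\log^{2/3}(1/\alpha))\}$ in dimension two, and lies between $\alpha$ and $O(\alpha\log(1/\alpha))$ in higher dimensions. In dimension two the threshold is calibrated over rectangles comparable to the average piece. In higher dimensions that piece is given at least $\log(1/\alpha)$ points.

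## 1 Introduction

Let $G=[N]^d$, $N\ge2$, be the nearest-neighbour lattice with $M=N^d$ points. We observe
$$y_i=f_i+\epsilon_i,\qquad i\in G,$$
where $f$ is arbitrary and the $\epsilon_i$ are independent centred Gaussians of known variance, scaled to one. Anisotropic TV denoising, a variant of the method of Rudin, Osher and Fatemi (1992), estimates $f$ by
$$\hat f_\lambda=\arg\min_g\ \tfrac12\|y-g\|_2^2+\lambda\|Bg\|_1,\tag{1}$$
where $B$ takes differences along the edges of $G$.

Sardy and Monajemi (2016) select $\lambda$ in two steps. They first use the *universal threshold*, which flattens pure noise with probability $1-\alpha$. If the resulting fit has $k$ constant pieces, they refit with the universal threshold of a lattice of $M/k$ points. They support this step with a heuristic and with simulations of the mean squared error. The lower threshold no longer removes all the noise, so some peaks of the final fit may be artefacts.

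The same recipe is familiar in another setting. For $M$ separate normal means, the Bonferroni threshold for $M/k$ observations is $\Phi^{-1}(1-\alpha k/2M)$. This is the $k$th critical value of Benjamini and Hochberg (1995), whose use in denoising was studied by Abramovich et al. (2006). It is therefore natural to ask whether the adaptive universal threshold controls the FDR of the extrema of a TV fit, and whether it does so at level $\alpha$.

The closest earlier result concerns FDRSeg (Li, Munk and Sieling, 2016), a univariate multiscale segmentation method. It calibrates each segment by a quantile for that segment's length, and the FDR of its jumps is at most $2\alpha/(1-\alpha)$. Perone Pacifico et al. (2004) and Siegmund, Zhang and Yakir (2011) treat false clusters of a random field or scan statistic. Schwartzman, Gavrilov and Adler (2011) and Cheng and Schwartzman (2017) obtain asymptotic FDR control for peaks after kernel smoothing. For TV, Davies and Kovac (2001) study the number of extrema of univariate fits, and Hyun, G'Sell and Tibshirani (2018) give tests conditional on the selected model. We know of no result on the FDR of the adaptive universal threshold.

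We show that the rule controls the FDR once it counts extrema rather than pieces, with the adjustments described in Section 3. In dimensions one and two, however, the worst-case FDR is far above $\alpha$. The level is governed by how far a lattice can be enlarged before its universal threshold stops flattening noise.

Section 2 defines false extrema and bounds their number. Section 3 gives the procedure and the main theorems. Sections 4 and 5 treat the enlargement problem for $d=1$ and $d>1$, and Section 6 concludes. The longer proofs are in the appendices. Throughout, $a=\log(1/\alpha)$ and $\bar\Phi=1-\Phi$. The positive constants $c,C,\alpha_0$ depend only on $d$ and may change from line to line.

## 2 Dual formulation and false extrema

A *box* $U$ is a product of integer intervals, with difference matrix $B_U$. For $S\subset U$, let $\partial_US$ be the set of edges of $U$ with exactly one end in $S$. Write $x(S)=\sum_{i\in S}x_i$ and $\bar x_S=x(S)/|S|$. We abbreviate $\partial_G$ to $\partial$ and $\bar x_G$ to $\bar x$. For $x\in\mathbb R^U$ with zero sum, the max-flow min-cut theorem gives
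$$\|x\|_U:=\min\{\|w\|_\infty:B_U^Tw=x\}=\max_{\emptyset\ne S\subsetneq U}\frac{|x(S)|}{|\partial_US|}.\tag{2}$$
By duality, $\hat f_\lambda=y-B^Tw$ for some $w$ with $\|w\|_\infty\le\lambda$. Hence
$$|\hat f_\lambda(S)-y(S)|\le\lambda|\partial S|\quad\text{for all }S\subset G.\tag{3}$$
The fit is constant exactly when $\|y-\bar y\|_G\le\lambda$.

**Definition 1** (Sardy and Monajemi, 2016). The *universal threshold* $q_\alpha(U)$ is the $(1-\alpha)$-quantile of $\Lambda_U=\|\epsilon-\bar\epsilon_U\|_U$.

A *piece* of the fit is a maximal connected set $P$ on which it takes a single value $\hat f_P$. A piece $P\neq G$ is a *peak* if all adjacent pieces are lower, and a *trough* if they are all higher.

**Definition 2.** The *discoveries* are the peaks above $\bar y$ and the troughs below $\bar y$. A peak is *false* if it overstates the true contrast, that is, if
$$\hat f_P-\bar y>\bar f_P-\bar f.$$
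A trough is false if the reverse strict inequality holds. Let $R(\lambda)$ and $V(\lambda)$ count the discoveries and the false discoveries. For a data-driven threshold $\hat\lambda$, put
$$\mathrm{FDR}=\mathbb E\,\frac{V(\hat\lambda)}{R(\hat\lambda)\vee1}.$$

Every *null* discovery, meaning one with $\bar f_P=\bar f$, is false. So is every discovery of the wrong sign. Counting overstatements as well is in the spirit of the false coverage rate of Benjamini and Yekutieli (2005). Our upper bounds count all these errors, and our lower bounds use null discoveries only.

Call $S\subset U$ *violating* if $|(\epsilon-\bar\epsilon_U)(S)|>\lambda|\partial_US|$. Let $\nu_U(\lambda)$ be the largest number of pairwise disjoint violating sets, and write $\nu=\nu_G$. This count is nonincreasing in $\lambda$, and by (2) it vanishes exactly when $\Lambda_U\le\lambda$.

**Property 1.** For every signal and every $\lambda$, we have $V(\lambda)\le\nu(\lambda)$.

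Indeed, at a peak $P$ the objective (1) is differentiable in the direction $\mathbf 1_P$, which gives $\hat f_P=\bar y_P-\lambda|\partial P|/|P|$. The peak is thus false exactly when $(\epsilon-\bar\epsilon)(P)>\lambda|\partial P|$. Troughs are symmetric, and distinct pieces are disjoint.

Violating sets may have any size and shape. Their number is nevertheless bounded through any partition on which $\lambda$ is a median universal threshold.

**Theorem 2.1.** *Suppose $G$ is partitioned into $m$ boxes $U$, each with $\mathbb P(\Lambda_U>\lambda)\le1/2$. Then*
$$\mathbb P\{\nu(\lambda)>9m+18+x\}\le e^{-x/13},\qquad x\ge0.$$
*In particular, if $p=\mathbb P(\Lambda_G>\lambda)\le1/2$, then $\mathbb E\nu(\lambda)\le C\sqrt p$.*

## 3 False discovery rate of the adaptive threshold

### 3.1 The procedure

**Definition 3.** Let $n_0=2$ if $d\le2$, and $n_0=\max(2,\lceil a^{1/d}\rceil)$ if $d\ge3$. For $1\le k\le M$, the side of an average piece and the *adaptive universal threshold* are
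$$n_k=\min\{N,\max(\lceil Nk^{-1/d}\rceil,n_0)\},\qquad t(k)=\min\{\tau(n_k),q_\alpha(G)\},$$
where
$$\tau(n)=\begin{cases}q_\alpha([n]^d),&d\ne2,\\[2pt] \max\{q_\alpha([r]\times[s]):n/2\le r,s\le2n\},&d=2.\end{cases}$$

Thus $t(1)=q_\alpha(G)$. The floor $n_0$ and the maximum over rectangles are our additions. We also use exact quantiles at one level $\alpha$. Sardy and Monajemi let the level decrease with the size of the piece, and use a tail bound or a Gumbel fit for the quantiles.

Borrowing the term of Blanchard and Roquain (2008), call $\lambda$ *self-consistent* if $\lambda\ge t(k)$ for some $k\le R(\lambda)\vee1$. The threshold $t(1)$ always qualifies.

**Algorithm 1** (adaptive threshold with $J\ge2$ fits).

1. Set $\lambda_1=t(1)$.
2. For $j=1,\dots,J$, compute $\hat f_{\lambda_j}$ and set $\lambda_{j+1}=t(R(\lambda_j)\vee1)$.
3. Return the fit at the last self-consistent threshold among $\lambda_1,\dots,\lambda_J$.

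With $J=2$, this takes two TV fits, as the original procedure does.

### 3.2 Worst-case false discovery rate

**Theorem 3.1.** *Let $\alpha\le\alpha_0$, and define*

| dimension | $\underline\eta_d(\alpha)$ | $\overline\eta_d(\alpha)$ |
|---|---|---|
| $d=1$ | $c/\log(1/\alpha)$ | $C/\log(1/\alpha)$ |
| $d=2$ | $\exp\{-C\log^{2/3}(1/\alpha)\}$ | $\exp\{-c\log^{2/3}(1/\alpha)\}$ |
| $d\ge3$ | $\alpha$ | $C\alpha\log(1/\alpha)$ |

*(i) For every $N$,*
$$\mathbb E\max_{1\le k\le M}\min\Big\{1,\frac{\nu(t(k))}{k}\Big\}\le\overline\eta_d(\alpha).\tag{4}$$
*Consequently $\mathrm{FDR}\le\overline\eta_d(\alpha)$ for every signal and every self-consistent data-driven threshold.*

*(ii) For Algorithm 1 with any $J\ge2$, we have $\sup_{N,f}\mathrm{FDR}\ge\underline\eta_d(\alpha)$, even if only null discoveries count as false.*

For $d\ge3$ the nominal level is therefore correct up to a logarithm. A factor of the same form appears in the bound of Su (2018) for self-consistent procedures based on $p$-values. For $d\le2$, the worst-case FDR tends to zero more slowly than any power of $\alpha$.

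### 3.3 Counting pieces

The original rule uses the number $\mathrm{NCC}$ of pieces of the first fit. It limits the number of false extrema per piece, but not their proportion among the extrema.

**Theorem 3.2.** *Let $\alpha\le\alpha_0$ and $\hat\lambda=t(\mathrm{NCC})$. Then $\mathbb E\min\{1,V(\hat\lambda)/\mathrm{NCC}\}\le\overline\eta_d(\alpha)$ for all $N$ and $f$. However, $\sup_{N,f}\mathrm{FDR}=1$ in every dimension.*

The reason is that a steep ramp creates many pieces and almost no extrema. It lowers the threshold everywhere, including in flat regions.

## 4 Univariate signals ($d=1$)

On an interval $U$, the variable $\Lambda_U/\sqrt{|U|}$ is the maximum modulus of a Brownian bridge sampled on a grid. As Sardy and Monajemi note, this gives
$$\mathbb P(\Lambda_U>\lambda)\le2\exp(-2\lambda^2/|U|).\tag{5}$$
On $[n]$, $n\ge2$, the centred sum over the first $\lfloor n/2\rfloor$ points has variance at least $n/5$. Hence $\tau(n)^2\ge cna$, and (5) yields the following.

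**Property 2.** If $\alpha\le\alpha_0$, $n\ge2$ and $|U|\le Kn$, then $\mathbb P\{\Lambda_U>\tau(n)\}\le2e^{-ca/K}$.

Theorem 3.1 also covers the closed form proposed by Sardy and Monajemi. Fix a large integer $n_*$, and replace $t(k)$ by
$$\tfrac12\sqrt{n\log\log n},\qquad n=\max(\lceil N/k\rceil,n_*).$$
By (5), this is at least the threshold $t(k)$ of level $\alpha=2/\sqrt{\log n_*}$. Every self-consistent use of this formula thus has $\mathrm{FDR}\le C/\log\log n_*$.

## 5 Multivariate signals ($d>1$)

Call a box a *near-cube* if its side lengths differ by at most one.

### 5.1 Images

**Theorem 5.1.** *Let $d=2$, $\alpha\le\alpha_0$ and $n\ge2$. If $U$ is a near-cube with sides in $[n,Kn]$ and $K\le\exp(ca^{2/3})$, then*
$$\mathbb P\{\Lambda_U>\tau(n)\}\le\alpha^{c}.$$

The difficulty is uniformity in $n$. One could cut $U$ into squares, take a dual vector on each, and add a flow that balances their means. That last flow adds at least a constant to the resulting bound on the sup norm, and an upper quantile cannot be expected to leave so much room. For a continuum isotropic analogue of $\Lambda$ at scale $n$, Cheng, Otto and Palmieri (2026) show that the fluctuations are $O((\log n)^{-1/4}\log\log n)$.

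Our construction adds nothing to the sup norm. A rectangle that flattens noise with probability $1-\alpha$ usually tolerates an imbalance of order $\sqrt a$ standard deviations between its halves. Averaging over four tilings lets these tolerances carry the balancing flow. By the Gaussian form of the theorem of Leighton and Shor (1989), that flow needs $O(\log^{3/4}K)$ standard deviations. Equating the two quantities gives the exponent $2/3$.

### 5.2 Dimension three and above

**Theorem 5.2.** *Let $d\ge3$, $\alpha\le\alpha_0$ and $n\ge n_0$. If $U$ is a near-cube with sides in $[n,Kn]$ and $K\le1/\alpha$, then*
$$\mathbb P\{\Lambda_U>\tau(n)\}\le\mathbb E\,\nu_U(\tau(n))\le C\alpha K^d.$$

Here violations come essentially from sets of bounded size. Their expected number grows at most in proportion to the volume, as it does for separate tests.

### 5.3 Size of the threshold

By Theorem 3.1, a small target FDR $\delta$ is met with $a=C/\delta$ for $d=1$, with $a=C\log^{3/2}(1/\delta)$ for $d=2$, and with $\alpha=c\delta/\log(1/\delta)$ for $d\ge3$. Equation (5), Lemma B.1 and equation (10) then bound $t(k)$ respectively by
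$$C\sqrt{n_k/\delta},\qquad C\log^{3/4}(n_k/\delta),\qquad C\log^{1/2}(n_k/\delta).$$
For fixed $\delta$, the threshold $t(k)$ therefore stays bounded as $N\to\infty$ when $k$ is proportional to $M$.

## 6 Conclusions

When driven by the number of extrema and used self-consistently, the adaptive universal threshold of Definition 3 controls the FDR of TV denoising without any assumption on the signal. The worst-case level follows three different laws, for $d=1$, $d=2$ and $d\ge3$.

Several questions remain. We have not made the constants in Theorem 3.1 explicit, and we do not know whether its logarithm for $d\ge3$ is needed for Algorithm 1. The planar upper bound uses rectangles, and we have not proved it for calibration on squares alone. The lower bounds for $d\le2$ use signals with so many extrema that $n_k$ is bounded. Whether the planar rate persists for arbitrarily large average pieces is left open.

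## Appendix A. Proof of Theorem 2.1

We use the inequality of van den Berg and Kesten (1985), in the form for real coordinates given by Arratia, Garibaldi and Hales (2018). For independent coordinates, the probability that an event $\mathcal A$ is certified by each of $j$ pairwise disjoint sets of coordinates is at most $\mathbb P(\mathcal A)^j$.

For a box $U$ of the partition, let $T_U$ be the largest number of disjoint sets $S\subset U$ with $\epsilon(S)>\lambda|\partial_US|$. The noise is not centred here, and $S=U$ is allowed. If $\Lambda_U\le\lambda$ and $\bar\epsilon_U\le0$, then $T_U=0$. These two events are independent, so $\mathbb P(T_U\ge1)\le3/4$. Therefore $\mathbb P(T_U\ge j)\le(3/4)^j$, and
$$\mathbb E(7/6)^{T_U}\le\tfrac14\sum_{j\ge0}(7/8)^j=2.$$

Let $\nu^+$ be the largest number of disjoint sets $S\subset G$ with $(\epsilon-\bar\epsilon)(S)>\lambda|\partial S|$. When $\bar\epsilon\ge0$, each such set satisfies
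$$\sum_U\epsilon(S\cap U)>\lambda|\partial S|\ge\lambda\sum_U|\partial_U(S\cap U)|.$$
It thus has a part $S\cap U$ of the kind counted by $T_U$, and so $\nu^+\le\sum_UT_U$ on this event. The $T_U$ are independent, and $\nu^+$ is independent of $\bar\epsilon$. Markov's inequality gives
$$\mathbb P(\nu^+>s)\le2\,\mathbb P\Big(\sum_UT_U>s\Big)\le2^{m+1}(6/7)^s.$$
The opposite sign is symmetric, so $\mathbb P(\nu>2s)\le2^{m+2}(6/7)^s$. Take $2s=9(m+2)+x$, and use $(6/7)^{9/2}<1/2$ and $(6/7)^{1/2}<e^{-1/13}$.

For the last assertion, the case $m=1$ gives $\mathbb E\nu^2\le C$. Since $\mathbb P(\nu\ge1)=p$, the Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 5.1

In a box $H$ whose side ratios are at most 4,
$$|S|^{1-1/d}\le C|\partial_HS|\qquad\text{whenever }|S|\le|H|/2.\tag{6}$$
For cubes this follows from Bollobás and Leader (1991). The general case follows by repeating each layer of $H$ at most four times to obtain a cube.

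We also use the following estimates of Ding and Wirth (2023, Theorem 1.6, Proposition 2.2 and equation (11) of the arXiv version). With maxima over nonempty $S\subset[L]^2$,
$$\mathbb E\max_S\frac{|\epsilon(S)|}{|\partial_{\mathbb Z^2}S|}\le C\log^{3/4}L\quad(L\ge2),\qquad \mathbb E\max_S\frac{\epsilon(S)}{|\partial_{\mathbb Z^2}S|}\ge c\log^{3/4}L\quad(L\ge7).\tag{7}$$
They treat connected sets. The upper bound extends to all sets by splitting into components.

**Lemma B.1.** *Let $H$ be a rectangle with side ratio at most 4 and sides at most $L$, where $L\ge2$. Let $X_i$, $i\in H$, be independent centred Gaussians with variances $v_i\in[1/4,1]$, and put $Z_i=X_i-v_iX(H)/v(H)$. Then*
$$\mathbb P\{\|Z\|_H>C(\log^{3/4}L+x)\}\le e^{-x^2},\qquad x\ge0.$$

*Proof.* Since $Z(H)=0$, we may restrict (2) to $|S|\le|H|/2$. A row or column that meets $S$ either contains an edge of $\partial_HS$ or lies inside $S$. There are at most $C\sqrt{|S|}$ of the second kind. With (6), this gives $|\partial_{\mathbb Z^2}S|\le C|\partial_HS|$. Inequality (6) also gives $|S|\le C\sqrt{|H|}\,|\partial_HS|$. Thus
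$$\frac{|Z(S)|}{|\partial_HS|}\le C\frac{|X(S)|}{|\partial_{\mathbb Z^2}S|}+C\frac{|X(H)|}{\sqrt{|H|}}.$$
By Jensen's inequality, raising all variances to one can only increase the expected maximum of the right side. So (7) gives $\mathbb E\|Z\|_H\le C\log^{3/4}L$. Finally, $\operatorname{Var}Z(S)\le|S|\le C|\partial_HS|^2$, and Gaussian concentration applies. ∎

We now prove the theorem. Write $\lambda=\tau(n)$ and $h=\lceil n/2\rceil$.

*Step 1: cells.* Cut each side of $U$ into intervals of length $h$, merging any remainder into the last one. All lengths lie in $[n/2,n]$. The resulting cells $Q$ are the vertices of a near-cube $H$ with sides at most $2K$. Let $\xi$ be the noise centred within each cell, and put
$$Z_Q=(\epsilon-\bar\epsilon_U)(Q)/n.$$
Lemma B.1 applies to $Z$, with $X_Q=\epsilon(Q)/n$ and $v_Q=|Q|/n^2$.

Choose $W$ with $B_H^TW=Z$ and $\|W\|_\infty=\|Z\|_H$. For an edge $e=(Q,Q')$ of $H$, oriented as in $B_H$, set
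$$g_e=n\Big(\frac{\mathbf 1_Q}{|Q|}-\frac{\mathbf 1_{Q'}}{|Q'|}\Big),\qquad u_e=\frac{g_e}{\|g_e\|_2}.$$
Then $\|g_e\|_2\le3$, and
$$\epsilon-\bar\epsilon_U=\xi+\sum_eW_eg_e\quad\text{on }U.\tag{8}$$

*Step 2: tolerance of a domino.* The rectangle $D=Q\cup Q'$ has sides in $[n/2,2n]$, so $\mathbb P(\Lambda_D>\lambda)\le\alpha$. On $D$ we have $\epsilon-\bar\epsilon_D=\xi+\gamma u_e$, where $\gamma$ is standard normal and independent of $\xi$. By convexity,
$$I_e=\{s\in\mathbb R:\|\xi+su_e\|_D\le\lambda\}$$
is an interval, possibly empty, determined by $\xi$.

Define $z$ by $\bar\Phi(z)=\sqrt\alpha$, so that $z\ge c\sqrt a$. An interval that does not contain $[-z,z]$ misses at least one of $[z,\infty)$ and $(-\infty,-z]$. Consequently
$$\alpha\ge\mathbb P(\gamma\notin I_e)\ge\sqrt\alpha\;\mathbb P(I_e\not\supset[-z,z]).$$
Each cell also satisfies $\mathbb P(\|\xi\|_Q>\lambda)\le\alpha$. There are at most $4K^2$ cells and $8K^2$ dominoes. Outside an event of probability $12K^2\sqrt\alpha$, we thus have $I_e\supset[-z,z]$ for all $e$ and $\|\xi\|_Q\le\lambda$ for all $Q$.

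*Step 3: averaging.* Suppose in addition that $\|Z\|_H\le z/12$. Split the edges of $H$ into four matchings $E_1,\dots,E_4$ by direction and parity, and let
$$x^{(j)}=\xi+4\sum_{e\in E_j}W_eg_e.$$
The dominoes of $E_j$ and the unmatched cells tile $U$. Since $4|W_e|\|g_e\|_2\le z$, the restriction of $x^{(j)}$ to each tile has zero sum and norm (2) at most $\lambda$. Combining dual vectors of the tiles, with zero on the edges between tiles, shows that $\|x^{(j)}\|_U\le\lambda$.

By (8), the average of the four vectors $x^{(j)}$ is $\epsilon-\bar\epsilon_U$. Hence $\Lambda_U\le\lambda$. We have proved
$$\mathbb P(\Lambda_U>\lambda)\le12K^2\sqrt\alpha+\mathbb P(\|Z\|_H>z/12).$$
If $\log K\le ca^{2/3}$ with $c$ and $\alpha_0$ small enough, Lemma B.1 bounds the last term by $e^{-c'a}$. The first term is then at most $\alpha^{1/3}$. ∎

## Appendix C. Proof of Theorem 5.2

Write $\lambda=\tau(n)$. The first inequality is Markov's, so we bound $\mathbb E\nu_U(\lambda)$.

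*Step 1: a smooth dual vector.* Let $\Delta=B_U^TB_U$, with pseudo-inverse $\Delta^+$. For $\theta\ge0$, put
$$w^\theta=B_U\Delta^+e^{-\theta\Delta}\epsilon,\qquad\xi^\theta=(I-e^{-\theta\Delta})\epsilon.$$
Then $\epsilon-\bar\epsilon_U=\xi^\theta+B_U^Tw^\theta$. Since $(1-e^{-x})^2\le x$, we have $\operatorname{Var}\xi^\theta(S)\le\theta|\partial_US|$.

Let $L_1,\dots,L_d$ be the sides of $U$, and $L$ the largest. The orthonormal cosine eigenvectors $\phi_k$ of $\Delta$, for $0\le k_i<L_i$, have eigenvalues
$$\mu_k=\sum_i4\sin^2(\pi k_i/2L_i)\ge4\|k\|_\infty^2/L^2.$$
They satisfy $(B_U\phi_k)_e^2\le2^d\mu_k/|U|$ on every edge. Grouping by $r=\|k\|_\infty$ and using $d\ge3$, we obtain
$$\operatorname{Var}w_e^\theta\le\frac{2^d}{|U|}\sum_{k\ne0}\frac{e^{-2\theta\mu_k}}{\mu_k}\le\frac CL\sum_{r=1}^L\Big(\frac rL\Big)^{d-3}e^{-8\theta r^2/L^2}\le\frac C{\sqrt{1+\theta}}.$$
The case $\theta=0$ is due to Hütter and Rigollet (2016).

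*Step 2: what the quantile implies.* Suppose $[n]^d$ contains $r$ disjoint proper subsets, each with $s$ points and at most $p$ boundary edges. Their centred sums have variance $v=s(1-s/n^d)$ and negative covariances. Slepian's inequality gives $1-\alpha\le\Phi(\lambda p/\sqrt v)^r$, whence
$$r\,\bar\Phi(\lambda p/\sqrt v)\le2\alpha.\tag{9}$$
Apply (9) to the singletons. In the other direction, apply a union bound to $w^0$ on $[n]^d$. Together these give
$$c\log(n/\alpha)\le\lambda^2\le C\log(n/\alpha).\tag{10}$$
Since $K\le1/\alpha$, we also have $\lambda^2\ge c\log(|U|/\alpha)$.

*Step 3: reduction to bonds.* A *bond* is an edge set $\partial_US$ with both $S$ and $U\setminus S$ nonempty and connected. Equivalently, it is a minimal nonempty cut. Call it violating if $S$ is.

The boundary of any violating set contains a violating bond. To see this, pass to a violating connected component, and then to a violating component of its complement. Each step is possible because the sums and the boundary sizes add. An edge borders at most two disjoint sets, so $\nu_U$ is at most twice the number of violating bonds.

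There are at most $|U|C^p$ bonds with $p$ edges. Indeed, a bond is connected when two edges of a common unit square are declared adjacent (see Timár, 2013). Otherwise each of its parts would meet every square evenly. As the squares generate the cycle space, each part would be a cut, contradicting minimality.

*Step 4: large bonds.* By Steps 1 and 2, we can fix $\theta=\theta(d)$ such that
$$\mathbb P(\|w^\theta\|_\infty>\lambda/2)\le\alpha/(2|U|).$$
When $\|w^\theta\|_\infty\le\lambda/2$, a violating bond with $p$ edges has $|\xi^\theta(S)|>\lambda p/2$. The probability that some bond with more than $p_0$ edges satisfies this inequality is at most
$$\sum_{p>p_0}2|U|C^pe^{-\lambda^2p/(8\theta)}\le2|U|e^{-\lambda^2p_0/(16\theta)}\le\frac\alpha{2|U|}.$$
The first inequality holds for $\alpha_0$ small, and the second for $p_0=p_0(d)$ large. Since $\nu_U\le|U|$, the event that a large bond is violating contributes at most $\alpha$ to $\mathbb E\nu_U$.

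*Step 5: small bonds.* By (6), the smaller side $S$ of a bond with at most $p_0$ edges has at most $s_0=s_0(d)$ points. For $\alpha_0$ small we have $n\ge n_0\ge4s_0$, so $S$ cannot touch two opposite faces of $U$.

Classify these sets by their shape up to translation and by the faces they touch. There are boundedly many classes, and each determines $s=|S|$ and $p=|\partial_US|$. If a class touches no face in exactly $j$ coordinate directions, it has at most $(Kn)^j$ members in $U$. The cube $[n]^d$ contains at least $cn^j$ disjoint sets of the same class, with the same $s$ and $p$.

Put $u=\lambda p/\sqrt s$ and $u'=u/\sqrt{1-s/n^d}$. By (9), $\bar\Phi(u')\le C\alpha n^{-j}$. By (10) and $n^d\ge a$,
$$u'^2-u^2\le C\lambda^2/n^d\le C.$$
Since $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$, it follows that $\bar\Phi(u)\le C\alpha n^{-j}$. Each member of the class is violating in $U$ with probability at most $2\bar\Phi(u)$. The class therefore contributes at most $C\alpha K^j$ to the expected number of violating bonds. Summing over classes finishes the proof. ∎

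## Appendix D. Proof of Theorem 3.1

**Upper bound.** Choose $K_*$ to be the integer part of $ca$, $\exp(ca^{2/3})$ or $c\alpha^{-1/d}$, for $d=1$, $d=2$ or $d\ge3$ respectively. For $c$ and then $\alpha_0$ small enough, $K_*\ge2$. Property 2 and Theorems 5.1 and 5.2 then give
$$\mathbb P\{\Lambda_U>\tau(n)\}\le1/2\tag{11}$$
for every $n\ge n_0$ and every near-cube $U$ with sides in $[n,K_*n]$. Put $m_*=K_*^d$.

The indices with $t(k)=q_\alpha(G)$ together contribute at most $\alpha$ to (4). Every other index has $t(k)=\tau(n_k)$, with $n_0\le n_k<N$ and $N/n_k\le k^{1/d}$. Group these indices into blocks $2^j\le k<2^{j+1}$. In each nonempty block choose $k_j$ minimising $t(k)$, and put $Y_j=\nu(t(k_j))$. By monotonicity of $\nu$, it suffices to bound $\mathbb E\max_j2^{-j}Y_j$.

Suppose first that $2^{j+1}\le m_*$. Apply Property 2 or Theorem 5.1 or 5.2 with $U=G$ and $K=2^{(j+1)/d}$. For $d\le2$, combine this with the last part of Theorem 2.1. In the three cases, $\mathbb EY_j$ is at most
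$$Ce^{-ca2^{-j}},\qquad C\alpha^c,\qquad C\alpha2^j.$$
The sum of $2^{-j}\mathbb EY_j$ over these blocks is thus at most $C/a$, $C\alpha^c$ and $C\alpha a$ respectively.

Suppose next that $2^{j+1}>m_*$. With $n=n_{k_j}$, cut each axis into $b=\lceil N/(K_*n)\rceil$ intervals whose lengths differ by at most one. These lengths are at most $K_*n$. They are also at least $n$, since either $b=1$ or $N/b\ge K_*n/2$. Every box of the partition therefore satisfies (11), and the number of boxes is
$$b^d\le\big(1+2^{(j+1)/d}/K_*\big)^d\le C2^j/m_*.$$
Theorem 2.1 gives $\mathbb E(Y_j-C2^j/m_*)_+\le13$. Hence
$$\mathbb E\max_{2^{j+1}>m_*}2^{-j}Y_j\le\frac C{m_*}+13\sum_{2^{j+1}>m_*}2^{-j}\le\frac C{m_*}.$$
Adding the three contributions proves (4).

If $\hat\lambda\ge t(k)$ for some $k\le R(\hat\lambda)\vee1$, then Property 1 gives
$$\frac{V(\hat\lambda)}{R(\hat\lambda)\vee1}\le\min\Big\{1,\frac{\nu(t(k))}k\Big\}.$$
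This proves (i).

**Lower bound.** Let $f$ be constant. With probability $\alpha$ we have $\Lambda_G>t(1)$. The fit is then nonconstant for every $\lambda\le t(1)$, so it has discoveries, and all of them are null. Thus $\mathrm{FDR}\ge\alpha$ in every dimension.

Now let $d\le2$ and $\lambda_*=\tau(2)$. Only boundedly many Gaussian variables of bounded variance enter its definition, so $\lambda_*\le C\sqrt a$. Call a cube of side $\ell$ *active* if it contains a set $S$ with
$$\epsilon(S)>(\lambda_*+1)|\partial_{\mathbb Z^d}S|.$$
We choose $\ell$ so that this has probability at least $1/7$. For $d=1$, take $\ell=\lceil4(\lambda_*+1)^2\rceil\le Ca$ and let $S$ be the whole interval. For $d=2$, take $\ell=\lceil\exp(Ca^{2/3})\rceil$. This suffices by (7) and Gaussian concentration, because the ratios in (7) have variance at most one.

Fix $\alpha$, and let $N$ be a large multiple of 4. Define the signal as follows.

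- On the slab $\{x_1\le3N/4\}$, let $f$ be a checkerboard with values $A'>0$ and $-A<0$.
- Outside the slab, place at least $c(N/\ell)^d$ disjoint cubes of side $\ell$, adjacent neither to each other nor to the slab. Set $f=0$ on these cubes.
- Set $f=-A$ elsewhere, and fix the ratio $A'/A$ so that $\bar f=0$.

By (3), $\|\hat f_\lambda-f\|_\infty\le\|\epsilon\|_\infty+2d\,t(1)$ for all $\lambda\le t(1)$. Let $\mathcal E$ be the event that this bound is below $\min(A,A')/3$ and that $|\bar\epsilon|\le\ell^{-d}$. If $A$ grows fast enough with $N$, then $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, every site with $x_1<3N/4$ is a discovery at every $\lambda\le t(1)$. So $R(\lambda)\ge M/2$ and $n_{R(\lambda)}=2$. All of $\lambda_2,\dots,\lambda_J$ therefore equal $\hat\lambda=\min\{\lambda_*,t(1)\}$. This threshold is self-consistent, and the algorithm returns it.

In an active cube, (3) gives $\hat f_{\hat\lambda}(S)>1$. On $\mathcal E$, the maximum of the fit over that cube thus exceeds $\ell^{-d}\ge\bar y$. All sites adjacent to the cube have negative fitted values. The maximum is therefore attained on a peak inside the cube, and that peak is a null discovery. As $R\le M$,
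$$\mathrm{FDR}\ge c\,\ell^{-d}\{1/7-\mathbb P(\mathcal E^c)\}.$$
Letting $N\to\infty$ proves (ii). ∎

## Appendix E. Proof of Theorem 3.2

The first assertion follows from (4) and Property 1.

For the second, let $N$ be a multiple of 3 and cut $G$ into thirds along the first axis. Put $f=0$ on the middle third and $f(x)=A(x_1+\dots+x_d)$ on the last third. On the first third put $f(x)=-f((N+1)\mathbf 1-x)$. Then $\bar f=0$.

Let $A$ grow fast enough with $N$. By (3), with probability tending to one, every fit with $\lambda\le t(1)$ preserves every strict inequality between neighbouring values of $f$. Each site of the outer thirds is then a piece, and only two corners among them are extrema. Hence $\mathrm{NCC}\ge2M/3$, and $\hat\lambda\le\tau(n_0)$ for large $N$. All but two discoveries lie in the middle third and are null.

Consider an interior site of the middle third whose noise exceeds $4d\,\tau(n_0)+1$ and whose neighbours all have negative noise. By (3), it is a peak of height greater than one, and so a discovery when $|\bar\epsilon|<1$. The number of such sites tends to infinity in probability. Therefore $V/R\ge1-2/R\to1$ in probability, and the FDR tends to one. ∎
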